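# The Exact Minimax Error for Localizing Small-Cut Clusters from Adaptive Compressive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster of activated vertices with cut size at most $\rho$ is observed through adaptively designed noisy linear measurements. We ask how many vertices must be misclassified when the signal is too weak for exact recovery. Let $\gamma$ be the sensing energy per vertex times the squared signal-to-noise ratio. On the $d$-dimensional torus, in the sparse regime, we show that the minimax number of errors is asymptotically $\frac{\rho}{2d}(ed\gamma)^{-1/(2d)}$ as $\gamma\to0$, and $\frac{\rho}{2d}e^{-\gamma/2}$ for $\gamma\ge1/d$. In between, our bounds agree to within 12%. These formulas follow from isoperimetric bounds that hold on all vertex-transitive graphs with volume doubling. We also find the exact constant for a fixed sensing matrix, which measures the gain from adaptivity.

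## 1 Introduction

Consider a signal $\mathbf x=\mu\mathbf 1_{C^\star}\in\mathbb R^n$, indexed by the vertices of a known graph and measured through

$$y_i=a_i^T\mathbf x+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),\qquad \sum_i\|a_i\|^2\le m .$$

Each $a_i$ may depend on the earlier observations. The signal-to-noise ratio (SNR) and the budget enter only through

$$\gamma=\frac{\mu^2}{\sigma^2}\cdot\frac mn .$$

Krishnamurthy, Sharpnack and Singh [9] studied this model for clusters with at most $\rho$ boundary edges. On bounded-degree graphs, their top-down search of a dendrogram recovers $C^\star$ exactly when $\gamma$ is of order $\log\rho\cdot\log(\rho\log n)$, and no procedure does so when $\gamma\to0$. Their guarantees for weaker signals cover the part of the cluster that fills large blocks of the dendrogram.

We ask what the best procedure can guarantee for *every* such cluster at a given SNR. How many vertices does it get wrong, including the leading constant, and which clusters force these errors?

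For unstructured sparse signals, the limits of adaptive sensing are well understood [1, 5, 11, 12]. Our lower bound builds on the change-of-measure argument of Castro [5]. Exact constants for the Hamming loss are known in the passive, unstructured normal means model [3].

For structured signals, Balakrishnan *et al.* [2] localize one rectangle of known size. The work closest to ours in method is that of Castro and Tánczos [6]. They recover unions of intervals of known length, among other classes, by running Wald's sequential test [13] on bins and then refining, and we adopt this two-phase design. With direct rather than compressive observations, rates are known for adaptive boundary estimation [7] and for passive partition recovery on graphs [14]. To our knowledge, no earlier work gives the constant in the minimax error for a class defined by cut size.

The difficulty is that a cut constraint fixes neither the sizes nor the shapes of the pieces of a cluster, so one procedure must handle all of them with no loss in the constant. We use two ingredients. The first is a local isoperimetric inequality that charges hard-to-detect vertices to cut edges with constant $1+o(1)$. The second is a tangency argument. It shows that a sequential test tuned to a single least favorable size suffices for all sizes, provided that the isoperimetric profile is log-concave.

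Table 1 lists the resulting errors, and Table 2 compares our conditions with those of [9].

| Setting | Minimax number of errors |
|---|---|
| Adaptive, one vertex per measurement | at least $\frac{\rho}{2d}\left(\frac{2}{ed\gamma}\right)^{1/d}$ (Thm. 3) |
| Passive, compressive | $\frac{\rho}{2d}\left(\frac{2\log N}{\gamma}\right)^{1/(2d)}$ (Thm. 7) |
| Adaptive, compressive | $\frac{\rho}{2d}\left(\frac{1}{ed\gamma}\right)^{1/(2d)}$ (Thm. 6) |

*Table 1: The $d$-dimensional torus as $\gamma\to0$, up to factors $1+o(1)$. The sparsity ratio $N$ and the ranges of $\rho$ are given in Section 2.*

| Goal | Condition in [9] | This paper |
|---|---|---|
| Exact recovery, necessary | $\gamma=\Omega(1)$ | $\gamma\ge(2-o(1))\log\rho$ |
| Exact recovery, sufficient | $\gamma=\omega(\log\rho\cdot\log(\rho\log n))$ | $\gamma-2\log\rho\to\infty$ |
| Consistency for every cluster of size $k\gg\rho$, sufficient | $\gamma=\omega(\log(k\log n))$ | $\gamma=\omega((\rho/k)^{2d})$ |

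*Table 2: Worst-case guarantees on the torus, in the regimes of Section 2.*

## 2 Main Results

Let $G=(V,E)$ be a connected vertex-transitive graph with $n$ vertices and degree $\Delta$. Write $\partial C$ for the set of edges leaving $C$, and let $\mathcal C_\rho=\{C:|\partial C|\le\rho\}$. The parameters $\mu,\sigma,\rho$ are known, and the noise variables are independent. After rescaling, we may take $\mu=\sigma=1$ and $m=\gamma n$. We call $x_u\in\{0,1\}$ the *label* of the vertex $u$, and we study

$$R=\inf\ \sup_{C^\star\in\mathcal C_\rho}\mathbb E\,|\hat C\triangle C^\star| .$$

The infimum is over all adaptive, possibly randomized procedures that never exceed the budget.

**Definition 1.** Let $\nu(r)$ be the number of vertices in a ball $B(u,r)$. The graph is **$K$-doubling** if $\nu(1)\le K$ and $\nu(2r)\le K\nu(r)$ for all integers $r\ge1$. Its **profile** is

$$\Lambda(j)=\max_{1\le|S|\le j}\frac{|S|}{|\partial S|},\qquad j=1,\dots,\lfloor n/2\rfloor .$$

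Let $\ell$ be the least integer $r\ge1$ with $\nu(r)\ge\gamma^{-1/2}$, and put $v=\nu(\ell)$. This is the scale at which a piece of the cluster becomes detectable. Our asymptotic statements concern sequences of $K$-doubling graphs, with $K$ fixed, in the **sparse regime**

$$\frac{\rho\ell}{v}\to\infty,\qquad N:=\frac{n}{\rho\ell}\to\infty,\qquad\gamma=O(\log N).\tag{1}$$

The first two conditions say that the cut budget pays for many pieces of radius $\ell$, and that these pieces cover a vanishing fraction of the graph. Both limits may be arbitrarily slow.

### 2.1 Guarantees on Transitive Graphs

Our procedure uses a coarse partition of $V$ into *blocks* and a fine partition into *cells*. Its parameters are

$$\lambda=\lceil\log N\rceil,\quad\eta=\lambda^{-4},\quad J=\lambda^2v,\quad w=5\lambda^4\ell,\quad r_0=\lfloor\ell/\lambda\rfloor,\quad H=\lambda^{\lceil2\log_2K\rceil+7}.$$

The partitions, constructed in Section 2.3, have the following properties. Diameters are measured in $G$.

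1. Each block has diameter $O(Hw)$. The **rim**, which consists of the vertices $u$ whose block does not contain $B(u,2w)$, has size at most $n/H$.
2. Each cell has at least $\nu(r_0)$ vertices and diameter at most $4r_0$.

A vertex $u$ is **interior** if its block contains $B(u,w)$.

The procedure first guesses the majority label of each block. It then tests sequentially whether the block is pure, against the alternative that $b$ of its vertices carry the other label. Vertices left undecided are labeled cell by cell.

> **Algorithm 1: Sequential Block Testing**
>
> **Require:** a design size $b$. Set $h=\eta^3\gamma$ and $\tau=(1-10\eta)\gamma b/2$.
>
> For each block $D$ that has an interior vertex, run steps (1) and (2).
>
> (1) Observe $y=\sqrt{\eta\gamma}\,\mathbf 1_D^T\mathbf x+\epsilon$. Set $c_D=1$ if $y>\sqrt{\eta\gamma}\,|D|/2$, and $c_D=0$ otherwise.
>
> (2) Set $Z=0$ and repeat the following at most $H\eta^{-3}$ times. Observe $y=\sqrt h\,\mathbf 1_D^T\mathbf x+\epsilon$. Put $z=\sqrt h\,y$ if $c_D=0$, and $z=h|D|-\sqrt h\,y$ if $c_D=1$. Add $hb/2-z$ to $Z$. If $Z\ge\tau$, *accept* $D$, give its interior vertices the label $c_D$, and leave the block.
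>
> (3) Finally, for each cell $P$ with an unlabeled vertex, observe $y=\frac{\lambda}{|P|}\mathbf 1_P^T\mathbf x+\epsilon$. Give its unlabeled vertices the label $1$ if $y>\lambda/2$, and $0$ otherwise.
>
> **Output** the vertices labeled $1$. If a measurement would exceed the budget, halt and output $\emptyset$.

**Proposition 2.** *Assume (1) and let $b\asymp v$. Uniformly over $C^\star\in\mathcal C_\rho$, Algorithm 1 satisfies*

$$\mathbb E|\hat C\triangle C^\star|\le(1+o(1))\,\rho\max_{j\le J}\Lambda(j)e^{-\gamma b(j-b/2)}+o(\rho\ell e^{-\gamma/2}).$$

The bound has a simple reading. Pieces of size $j$ can have total volume $\rho\Lambda(j)$, and the test overlooks each of them with probability at most about $e^{-\gamma b(j-b/2)}$. The next theorem shows that no procedure can push this probability appreciably below $e^{-\gamma j^2/2}$. It needs neither doubling nor (1).

**Theorem 3.** *Let $\emptyset\ne S\subsetneq V$ have $j$ vertices. Suppose that $M=\lfloor\rho/|\partial S|\rfloor\ge1$ and $\alpha=2Mj/n\le1/2$. Then*

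$$R\ge Mj\exp\left\{-\frac{\gamma j^2/2+\mathrm{Ent}(\alpha)}{1-\alpha}\right\},$$

*where $\mathrm{Ent}$ is the binary entropy in nats. For procedures that measure one vertex at a time, $\gamma j^2$ can be replaced by $\gamma j$.*

The exponent $\gamma b(j-b/2)$ is the tangent to the parabola $\gamma j^2/2$ at $j=b$. To exploit this, let $\hat\Lambda$ be the least log-concave function on $[1,\lfloor n/2\rfloor]$ that dominates $\Lambda$ at the integers, and define

$$\psi_-=\max_j\Lambda(j)e^{-\gamma j^2/2},\qquad\psi_+=\max_t\hat\Lambda(t)e^{-\gamma t^2/2}.$$

**Theorem 4.** *Under (1),*

$$(1-o(1))\,\rho\,\psi_-\le R\le(1+o(1))\,\rho\,\psi_+,\qquad\text{and}\qquad\psi_-\asymp\psi_+\asymp\ell e^{-\gamma/2}.$$

*Algorithm 1 attains the upper bound when $b$ is the maximizer in the definition of $\psi_+$.*

The order of the error is therefore determined on every such graph. The constant is determined too whenever $\hat\Lambda$ touches $\Lambda$ at $b$. At high SNR this happens with $b=1$, and we obtain the threshold for exact recovery. It has the same constant $2$ as in unstructured problems [5, 6].

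**Corollary 5.** *Under (1), if $\gamma\ge\log(2\Delta)$ then $R=(1+o(1))\frac\rho\Delta e^{-\gamma/2}$.*

*Suppose instead that $G$ is $K$-doubling, $\rho\to\infty$ and $\rho\le n^{1-c}$ for a fixed $c>0$. Then exact recovery with worst-case error probability $o(1)$ is possible if $\gamma-2\log\rho\to\infty$, and it requires $\gamma\ge(2-o(1))\log\rho$.*

### 2.2 Exact Constants on the Torus

Let $G$ be the torus $\mathbb Z_L^d$, with $d$ fixed and $n=L^d$. Here $\ell\asymp\max\{1,\gamma^{-1/(2d)}\}$, and the first two conditions in (1) read $\ell^{d-1}\ll\rho\ll n/\ell$. Define

$$F(\gamma)=\frac1{2d}\begin{cases}(ed\gamma)^{-1/(2d)}&\text{if }\gamma\le1/d,\\ e^{-\gamma/2}&\text{if }\gamma\ge1/d.\end{cases}$$

**Theorem 6.** *On the torus, under (1),*

$$R=(1+o(1))\,\rho\,F(\gamma)$$

*if $\gamma\to0$, if $\gamma\ge1/d$, or if $(d\gamma)^{-1/(2d)}$ is an integer. For all $\gamma$ allowed by (1),*

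$$0.88-o(1)\le\frac{R}{\rho F(\gamma)}\le1+o(1).$$

At low SNR, a least favorable cluster is a union of randomly placed cubes of volume about $(d\gamma)^{-1/2}$. A minimax procedure misses a fraction $e^{-1/(2d)}$ of it, which is about 78% in the plane.

The distance used in [9] satisfies

$$1-\frac{|\hat C\cap C^\star|}{\sqrt{|\hat C||C^\star|}}\le\frac{|\hat C\triangle C^\star|}{|C^\star|}.$$

Under (1), every cluster of size $k\gg\rho$ is therefore recovered consistently once $\frac\mu\sigma=\omega\big((\rho/k)^d\sqrt{n/m}\big)$. No alignment with a dendrogram is needed.

To isolate the value of compression, apply the last part of Theorem 3 to cubes of volume $j\sim2/(d\gamma)$. This gives the first row of Table 1 when $\gamma\to0$ and $j^{1-1/d}\ll\rho\ll n/j^{1/d}$.

To isolate the value of adaptivity, let $R_{\rm pas}$ be the minimax error when the vectors $a_i$ are nonrandom and fixed in advance.

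**Theorem 7.** *On the torus, assume (1) and $\gamma\le1$. Put $j_*=\sqrt{2\log N/\gamma}$, and suppose that $\rho\gg j_*^{1-1/d}$. Then*

$$R_{\rm pas}=(1+o(1))\,\frac\rho{2d}\,j_*^{1/d}.$$

As $\gamma\to0$, the best fixed design thus makes asymptotically $(2ed\log N)^{1/(2d)}$ times as many errors as the best adaptive one.

### 2.3 Constructing the Partitions

For the cells, take a maximal set of centers at pairwise distance greater than $2r_0$, and assign each vertex to a nearest center. Each cell contains the ball of radius $r_0$ about its center and lies in the ball of radius $2r_0$.

For the blocks, we use the random partition of Călinescu, Karloff and Rabani [4]. By Lemma 8(b) in the appendix, there is an $s=O(Hw)$ with $\nu(s+4w)\le(1+1/H)\nu(s)$. Order $V$ uniformly at random, and assign each vertex to the first vertex within distance $s+2w$ of it.

If the first vertex of $B(u,s+4w)$ lies in $B(u,s)$, then all of $B(u,2w)$ is assigned to it. This has probability at least $1-1/H$. Some ordering therefore gives a rim of size at most $n/H$, and we fix that ordering. On the torus one can simply use boxes.

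## 3 Conclusion

In the sparse regime, the error in localizing a small-cut cluster reflects a trade-off between the volume that a cut can enclose and the probability that a piece of that volume goes unnoticed. On the torus this trade-off yields exact constants, and a procedure that senses only with scaled indicator vectors attains them.

Three cases remain open. At a fixed $\gamma<1/d$, the ideal cube may have non-integer side length, and our bounds can differ by up to 12%. Our analysis does not cover the dense regime $\rho\ell\asymp n$. Finally, Theorem 7 does not cover passive designs drawn at random after the cluster has been chosen.

## A Proof of Theorem 3

Fix a procedure with worst-case error $R'$. We may assume $R'\le Mj$, since otherwise the bound already holds.

Let $S_1,\dots,S_M$ be the images of $S$ under independent uniformly random automorphisms of $G$, and let $u$ be uniform in $S_M$. The sets

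$$C^-=\bigcup_{i<M}S_i,\qquad C^+=C^-\cup S_M$$

belong to $\mathcal C_\rho$, because cut size is subadditive. Let $\mathbb P_\pm$ be the joint law of $(S_1,\dots,S_M,u)$ and a run of the procedure on $C^\pm$. Consider the event $A=\{u\notin C^-\cup\hat C\}$.

The sets $S_i\setminus\bigcup_{i'\ne i}S_{i'}$ are disjoint subsets of $C^+$. By exchangeability,

$$R'\ge M\,\mathbb E_+|S_M\setminus(C^-\cup\hat C)|=Mj\,\mathbb P_+(A).\tag{2}$$

Under $\mathbb P_-$, the vertex $u$ is uniform on $V$ and independent of $(C^-,\hat C)$. Since $|C^-\cup\hat C|\le Mj+|\hat C\triangle C^-|$,

$$\mathbb P_-(A^c)\le(Mj+R')/n\le\alpha.\tag{3}$$

Under $\mathbb P_-$ the sensing vectors are also independent of $S_M$, which contains each vertex with probability $j/n$. The chain rule and Cauchy–Schwarz give

$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)=\frac12\,\mathbb E_-\sum_i\big(a_i^T\mathbf 1_{S_M\setminus C^-}\big)^2\le\frac j2\,\mathbb E_-\sum_i\sum_{u'\in S_M}a_{iu'}^2\le\frac{\gamma j^2}2.\tag{4}$$

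If every $a_i$ has a single nonzero entry, the factor $j$ from Cauchy–Schwarz is unnecessary.

For any event $A'$, data processing gives

$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\ge\mathbb P_-(A')\log\frac1{\mathbb P_+(A')}-\mathrm{Ent}(\mathbb P_-(A')).\tag{5}$$

Take $A'=A$. By (3) and (4), $(1-\alpha)\log(1/\mathbb P_+(A))\le\gamma j^2/2+\mathrm{Ent}(\alpha)$. Substituting in (2) proves the theorem. ∎

## B Proof of Proposition 2

We first establish the geometric estimates. We then analyze the test on one block, check the budget, and count the errors.

From now on, $N$ is sufficiently large, and $c$ denotes a positive constant that may change from line to line. The definition of $\ell$ and (1) imply

$$1\le\gamma v^2\le K^2\max\{1,\gamma\}=O(\lambda),\qquad n/v\ge N.\tag{6}$$

In particular, $v\lambda^{O(1)}=o(n)$. Since $n=N\rho\ell$, we also have

$$ne^{-c\lambda^2}=o(\rho\ell e^{-\gamma/2}).\tag{7}$$

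### B.1 Geometry

The facts in the first lemma are standard. Part (c) is the averaging argument of Coulhon and Saloff-Coste [8].

**Lemma 8.** *Let $k,r,t$ be positive integers with $t\le r$.*

*(a) $\nu(kr)\le Kk^{\log_2K}\nu(r)$ and $\nu(3kr)\ge\min\{n,k\nu(r)\}$.*

*(b) Some $s\in[r,2r]$ satisfies $\nu(s+t)\le(1+O(t/r))\nu(s)$. In particular, for some $s\in[r,2r]$, balls of radius $s$ have cut size $O(\nu(s)/r)$.*

*(c) For any $C\subseteq V$, at most $2r\nu(r)|\partial C|$ ordered pairs at distance at most $r$ are separated by $C$.*

*Proof.* (a) The first bound follows by iterated doubling. For the second, suppose that $B(u,3kr)\ne V$, and take a geodesic of length $3kr$ from $u$. The balls of radius $r$ about its points at distances $0,3r,\dots,3(k-1)r$ are disjoint and lie in $B(u,3kr)$.

(b) The ratios $\nu(r+(i+1)t)/\nu(r+it)$ for $0\le i<\lfloor r/t\rfloor$ have product at most $K$. One of them is therefore at most $K^{1/\lfloor r/t\rfloor}=1+O(t/r)$. For the second claim, take $t=1$ and note that a ball of radius $s$ has cut size at most $K(\nu(s+1)-\nu(s))$.

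(c) Route each ordered pair at distance at most $r$ along a uniformly random geodesic. There are at most $nr\nu(r)$ steps in total. By transitivity, the expected number of steps leaving any given vertex is at most $r\nu(r)$. Each edge is thus used at most $2r\nu(r)$ times in expectation, and each separated pair uses an edge of $\partial C$. ∎

Define the *impurity* of a set $A$ as $\iota(A)=\min\{|A\cap C^\star|,|A\setminus C^\star|\}$. The set contains at least $|A|\iota(A)$ separated ordered pairs. By Lemma 8(c), any partition into sets of diameter at most $r$ therefore satisfies $\sum_A|A|\iota(A)\le2r\nu(r)\rho$. For the cells, this gives

$$\sum_P\iota(P)\le8K^2r_0\rho.\tag{8}$$

For the blocks we have $r\le\ell\lambda^{O(1)}$ and $\nu(r)\le v\lambda^{O(1)}$. Hence, for any fixed $c>0$,

$$\sum_{D:\ \iota(D)>c\eta v}|D|\le\rho\ell\lambda^{O(1)}=n\lambda^{O(1)}/N.\tag{9}$$

Let $n_u$ be the number of vertices of $B(u,w)$ that have the same label as $u$, including $u$ itself. The next lemma is the local isoperimetric inequality. It treats small pieces and small holes together, and it does not require them to be far apart.

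**Lemma 9.** $\displaystyle\sum_{u:\ n_u\le J}\frac1{\Lambda(n_u)}\le(1+O(\lambda^{-2}))\,\rho .$

*Proof.* Let $U=\{u:n_u\le J\}$ and $t=6\lambda^2\ell$. By Lemma 8(a), $\nu(t)\ge2J$. Call a vertex *thin* if at most $J$ vertices within distance $t$ of it share its label. A thin vertex is separated from at least $\nu(t)/2$ vertices within that distance. By Lemma 8(c), there are at most $4t\rho$ thin vertices.

Choose $s\in[\lambda^4\ell,2\lambda^4\ell]$ so that balls of radius $s$ have cut size $e_s=O(\nu(s)/s)$. Then $2s+t\le w$ and $\nu(s)>2J$.

Suppose that $B(g,s)$ meets $U$. For each $u\in U\cap B(g,s)$ we have $B(g,s+t)\subseteq B(u,w)$. Thus at most $n_u<\nu(s)/2$ vertices of $B(g,s+t)$ carry the label of $u$. Let $A_g$ be the set of vertices of $B(g,s)$ that carry its minority label. It follows that:

- $A_g$ contains $U\cap B(g,s)$;
- $|A_g|\le n_u$ for every $u\in U\cap B(g,s)$;
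- every vertex of $A_g$ is thin.

Since $\Lambda$ is nondecreasing,

$$\sum_{u\in U\cap B(g,s)}\frac1{\Lambda(n_u)}\le\frac{|A_g|}{\Lambda(|A_g|)}\le|\partial A_g| .$$

Sum this over all such $g$. On the left, each $u\in U$ appears exactly $\nu(s)$ times.

On the right, an edge of $\partial A_g$ with both ends in $B(g,s)$ belongs to $\partial C^\star$, and each edge lies in at most $\nu(s)$ balls. Every other edge of $\partial A_g$ leaves $B(g,s)$ from a thin vertex. There are $ne_s$ pairs consisting of a center in $V$ and an edge leaving its ball. By transitivity, each vertex is the inner endpoint in exactly $e_s$ of these pairs. Therefore

$$\nu(s)\sum_{u\in U}\frac1{\Lambda(n_u)}\le\nu(s)\rho+4t\rho\,e_s=\nu(s)\,\rho\,(1+O(t/s)).\qquad∎$$

### B.2 The Sequential Phase

Condition on $c_D$, and let $j$ be the number of vertices of $D$ whose label differs from $c_D$. The increments of $Z$ are then independent $\mathcal N(h\xi,h)$ variables, where $\xi=b/2-j$. Let $T$ be $h$ times the number of steps that $Z$ would need to reach $\tau$ if there were no limit on repetitions.

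**Lemma 10.** *The block is accepted with probability at most $e^{-2\tau(j-b/2)}$. If $j\le\eta b$, then $\mathbb ET\le(1-6\eta)\gamma$, and the block is accepted with probability at least $1-1/H$.*

*Proof.* The first claim is trivial for $\xi\ge0$. For $\xi<0$, the process $e^{-2\xi Z}$ is a nonnegative martingale with mean one. By the maximal inequality, $Z$ reaches $\tau$ with probability at most $e^{2\xi\tau}$.

Now let $j\le\eta b$, so that $\xi\ge(1-2\eta)b/2>0$. For a Gaussian increment $X$, the mean excess $\mathbb E[X-y\mid X\ge y]$ is decreasing in $y$, by log-concavity of the density. The expected overshoot above $\tau$ is therefore at most $\mathbb E[X\mid X\ge0]\le h\xi+\sqrt h$. Wald's identity gives

$$\xi\,\mathbb ET\le\tau+h\xi+\sqrt h .$$

By (6), $\sqrt\gamma\,b\ge c$, and so $\sqrt h\le\eta\gamma b/2$. Hence

$$\mathbb ET\le\frac{1-9\eta}{1-2\eta}\,\gamma+\eta^3\gamma\le(1-6\eta)\gamma .$$

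The block fails to be accepted only if $T>\gamma H$, so Markov's inequality gives the last claim. ∎

### B.3 The Sensing Budget

**Lemma 11.** *If Algorithm 1 is run without the halting rule, it exceeds the budget with probability at most $\exp\{-N\lambda^{-O(1)}\}$.*

*Proof.* Step (1) uses energy at most $\eta\gamma n$.

Since $\ell\le\lambda(r_0+1)$, doubling gives $v\le K^2\lambda^{\log_2K}\nu(r_0)$. By (6) and the choice of $H$, measuring a cell $P$ therefore costs

$$\frac{\lambda^2}{|P|}\le\frac{\lambda^2|P|}{\nu(r_0)^2}\le\eta\gamma H|P| .$$

A measured cell has diameter at most $w$ and contains a vertex $u$ left unlabeled by step (2). If $u$ is not interior, the cell lies in the rim, and such cells cost at most $\eta\gamma n$ in total. If $u$ is interior, the cell lies in a block that was tested and not accepted. The total energy is thus at most

$$2\eta\gamma n+\sum_DW_D,\qquad W_D=|D|\big(\min\{T_D,\gamma H\}+\eta\gamma H\,\mathbf 1\{D\text{ not accepted}\}\big),$$

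where the sum is over tested blocks. The $W_D$ are independent and lie in $[0,2\gamma H|D|]$.

A tested block has $|D|\ge\nu(w)\ge\lambda^4v$. If $\iota(D)\le\eta b$, then $\iota(D)\le|D|/4$. In this case $c_D$ is the majority label except with probability $e^{-\eta\gamma|D|^2/32}\le e^{-\lambda^4/32}$. Lemma 10 then gives

$$\mathbb EW_D\le\big(1-5\eta+2He^{-\lambda^4/32}\big)\gamma|D| .$$

By (9), the remaining blocks contribute $o(\eta\gamma n)$. Our bound on the total energy therefore has mean at most $(1-2\eta)\gamma n$. By Hoeffding's inequality, it exceeds $\gamma n$ with probability at most

$$\exp\left\{-\frac{2\eta^2n}{H^2\max_D|D|}\right\}.$$

The lemma follows because $\max_D|D|\le v\lambda^{O(1)}$ and $n/v\ge N$. ∎

### B.4 Counting Errors

By Lemma 11 and (7), the halting rule adds $o(\rho\ell e^{-\gamma/2})$ to the expected error. We may therefore ignore it.

Consider step (3). Suppose that the noise in the measurement of a cell $P$ is smaller than $\lambda/4$ in absolute value. Then either the majority label is chosen or $\iota(P)\ge|P|/4$. In both cases the step makes at most $4\iota(P)$ errors in $P$. By (8), the expected error of step (3) is at most

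$$32K^2r_0\rho+2ne^{-\lambda^2/32}.$$

If $\gamma\ge1$ then $r_0=0$, and otherwise $r_0\le\ell/\lambda$. With (7), this error is $o(\rho\ell e^{-\gamma/2})$.

Step (2) mislabels an interior vertex $u\in D$ only if $c_D\ne x_u$ and $D$ is accepted. When $c_D\ne x_u$, we have $j\ge n_u$. By Lemma 10, the probability of this error is at most $e^{-2\tau(n_u-b/2)}$.

For $n_u>J$, this probability is at most $e^{-c\lambda^2}$ by (6), so (7) applies. For $n_u\le J$, replacing $2\tau$ by $\gamma b$ costs a factor of at most $e^{10\eta\gamma bJ}=1+O(1/\lambda)$. Finally,

$$\sum_{u:\,n_u\le J}e^{-\gamma b(n_u-b/2)}\le\Big(\max_{j\le J}\Lambda(j)e^{-\gamma b(j-b/2)}\Big)\sum_{u:\,n_u\le J}\frac1{\Lambda(n_u)},$$

and Lemma 9 completes the proof. ∎

## C Proof of Theorem 4

**Orders of magnitude.** Let $|S|\le j\le n/2$ and $r=3\lceil2j/v\rceil\ell$. Then $\nu(r)\ge2j$, so each vertex of $S$ has at least $\nu(r)/2$ vertices outside $S$ within distance $r$. Lemma 8(c) gives $|S|\le4r|\partial S|$. Positive affine functions are log-concave, so

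$$\hat\Lambda(t)=O(\ell(1+t/v)).\tag{10}$$

In the other direction, Lemma 8(b) shows that for each fixed integer $k\ge1$,

$$\Lambda(\nu(2k\ell))\ge ck\ell,\tag{11}$$

with $c$ independent of $k$. Using (11) with $k=1$ when $\gamma<1$, and a single vertex when $\gamma\ge1$, we obtain $\psi_+\ge\psi_-\ge c\ell e^{-\gamma/2}$.

By (10), a maximizer $t$ in the definition of either $\psi_-$ or $\psi_+$ must then satisfy $(1+t/v)e^{-\gamma(t^2-1)/2}\ge c$. For $t\ge2v$, we have $\gamma(t^2-1)/2\ge(t/v)^2/4$ by (6). Hence $t=O(v)$, and (10) gives $\psi_+=O(\ell e^{-\gamma/2})$.

**Lower bound.** Choose $S$ with $\psi_-=\frac{|S|}{|\partial S|}e^{-\gamma|S|^2/2}$. By the preceding estimates, $j=|S|=O(v)$ and $j/|\partial S|\asymp\ell$. In Theorem 3 we therefore have $M\to\infty$, $\alpha=O(1/N)$ and $\gamma j^2=O(\lambda)$. This gives $R\ge(1-o(1))\rho\psi_-$.

**Upper bound.** Let $b$ be the maximizer for $\psi_+$, and let $\phi=\log\hat\Lambda$. For any $j$ and $0<\theta\le1$, concavity of $\phi$ and optimality of $b$ give

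$$\phi(b)+\theta(\phi(j)-\phi(b))-\tfrac\gamma2\big(b+\theta(j-b)\big)^2\le\phi(b)-\tfrac\gamma2b^2 .$$

Letting $\theta\to0$ yields $\phi(j)-\phi(b)\le\gamma b(j-b)$. Thus

$$\Lambda(j)e^{-\gamma b(j-b/2)}\le\psi_+\qquad\text{for all }j.\tag{12}$$

To apply Proposition 2, it remains to check that $b\ge cv$. For $\gamma\ge1$, this holds because $v\le K$. For $\gamma<1$, take $j=\nu(2k\ell)=O(v)$ in (12). By (11), $ke^{-\gamma bj}$ is bounded independently of $k$, so a large fixed $k$ forces $\gamma bj\ge1$. Since $\gamma v^2\le K^2$, we get $b\ge cv$. Proposition 2 and (12) now give the upper bound. ∎

### C.1 Proof of Corollary 5

We have $\Lambda(1)=1/\Delta$, and $\Lambda(j)\le j\le\Delta^{-1}(2\Delta)^{j-1}$ for $j\ge2$. Hence $\hat\Lambda(t)\le\Delta^{-1}(2\Delta)^{t-1}$. Since $(t^2-1)/2\ge t-1$, the condition $\gamma\ge\log(2\Delta)$ implies $\psi_+=\psi_-=e^{-\gamma/2}/\Delta$. This proves the first claim.

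Suppose that $\gamma-2\log\rho\to\infty$. By discarding part of the budget, we may assume $\gamma\le3\log\rho$. Then (1) holds and $R\to0$, so exact recovery follows from Markov's inequality.

Conversely, suppose that a procedure has worst-case error probability $o(1)$. Use the construction of Appendix A with $S$ a single vertex, and let $A'=\{\hat C=C^-,\ u\notin C^-\}$. Then $\mathbb P_-(A')\to1$.

Under $\mathbb P_+$, the $M$ events obtained by singling out each index in place of $M$ are disjoint and equally likely. Hence $\mathbb P_+(A')\le1/M$. By (4) and (5), $\gamma/2\ge(1-o(1))\log M-\log2$, where $M=\lfloor\rho/\Delta\rfloor$. ∎

## D Proof of Theorem 6

**Upper bound.** Let $p_i$ be the number of cycles parallel to the $i$th axis that meet a set $S$. At most $|S|/L$ of them lie inside $S$, and each of the others contains at least two edges of $\partial S$. The Loomis–Whitney inequality [10] states that $\prod_ip_i\ge|S|^{d-1}$. By the AM–GM inequality,

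$$|\partial S|\ge2\sum_{i=1}^d\Big(p_i-\frac{|S|}L\Big)\ge2d\,|S|^{1-1/d}\big(1-(|S|/n)^{1/d}\big).$$

Since $J=o(n)$,

$$\Lambda(j)\le(1+o(1))\frac{j^{1/d}}{2d}\qquad\text{uniformly for }j\le J.\tag{13}$$

Take $b=\max\{1,(d\gamma)^{-1/2}\}\asymp v$. The function $t\mapsto\frac1{2d}t^{1/d}e^{-\gamma b(t-b/2)}$ has logarithmic derivative $\frac1{dt}-\gamma b$. Its maximum over $t\ge1$ is therefore attained at $t=b$ and equals $F(\gamma)$. Since $F(\gamma)\asymp\ell e^{-\gamma/2}$, Proposition 2 gives $R\le(1+o(1))\rho F(\gamma)$.

**Lower bound.** By Theorem 4, it suffices to bound $\psi_-$. A cube of side $s<L$ has $|S|/|\partial S|=s/(2d)$. Take $s=\lfloor b^{1/d}\rfloor$. This gives $\psi_-\ge F(\gamma)$ when $b^{1/d}$ is an integer, which includes the case $\gamma\ge1/d$. It gives $\psi_-\ge(1-o(1))F(\gamma)$ when $\gamma\to0$.

For general $\gamma<1/d$, consider boxes whose sides lie in $\{s,s+1\}$ for some $s\ge1$. Their volumes start at $1$ and increase by factors of at most $2$. One of them therefore has volume $yb$ with $y\in[0.68,1.36]$.

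For a box, $2d|S|/|\partial S|$ is the harmonic mean of its sides. Let $\kappa$ be the ratio of this mean to the geometric mean. Then

$$\frac{\psi_-}{F(\gamma)}\ge\kappa\,\big(ye^{(1-y^2)/2}\big)^{1/d}\ge\kappa\,(0.889)^{1/d}.$$

For $d=1$, we have $\kappa=1$. In general, let $\theta$ be the fraction of longer sides and let $q=(s+1)/s\le2$. The expression $1/\kappa=q^\theta(1-\theta+\theta/q)$ is nondecreasing in $q\ge1$, so

$$1/\kappa\le2^\theta(1-\theta/2)\le\frac2{e\log2}.$$

Thus $\kappa\ge0.942$, and $0.942\sqrt{0.889}>0.88$ covers $d\ge2$. ∎

## E Proof of Theorem 7

Fix $\delta\in(0,1/10)$. We prove both bounds up to a factor $1+O(\delta)$, and the theorem follows by letting $\delta\to0$. Note that $j_*\to\infty$ and $j_*\asymp\sqrt\lambda\,v$.

### E.1 The Lower Bound

Fix a design, and let $S$ be the largest cube with volume $j\le(1-\delta)j_*$. For a translate $S'$ of $S$, put

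$$\mathcal E(S')=j\sum_i\sum_{u\in S'}a_{iu}^2 .$$

The average of $\mathcal E$ over translates is at most $\gamma j^2\le2(1-\delta)^2\log N$. By Markov's inequality, at least a $\delta$ fraction of the translates satisfy $\mathcal E(S')\le2(1-\delta)\log N$.

Repeat the construction of Appendix A, drawing the $S_i$ uniformly from these translates. As before, we may assume $R'\le Mj$, and (2) still holds. The vertex $u$ now takes each value with probability at most $1/(\delta n)$, so (3) becomes

$$\mathbb P_-(A^c)\le\alpha/\delta\le\lambda^{O(1)}/N .$$

Given the $S_i$, the log-likelihood ratio $\log(d\mathbb P_+/d\mathbb P_-)$ has law $\mathcal N(s/2,s)$ under $\mathbb P_+$, for some $s\le\mathcal E(S_M)\le2(1-\delta)\log N$. It therefore exceeds $(1-\delta/2)\log N$ with probability $o(1)$. Hence

$$\mathbb P_+(A^c)\le o(1)+N^{1-\delta/2}\,\mathbb P_-(A^c)=o(1).$$

The assumption on $\rho$ gives $M\to\infty$. By (2),

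$$R_{\rm pas}\ge(1-o(1))Mj=(1-o(1))\frac\rho{2d}\big((1-\delta)j_*\big)^{1/d}.$$

### E.2 The Upper Bound

Keep the blocks of Algorithm 1, but build the cells with $r_0=\lfloor\delta j_*^{1/d}\rfloor$. Then $4r_0\le w$ and $\gamma\nu(r_0)^2\ge c_\delta\log N$, where $c_\delta$ denotes a positive constant depending on $\delta$. Put $\beta=(1-2\delta)\gamma$, and take three groups of measurements:

1. $\sqrt\beta\,\mathbf 1_D$ for every block, with outcome $y_D$;
2. $\sqrt{\delta\gamma}\,\mathbf 1_P$ for every cell;
3. $\frac\lambda{|P|}\mathbf 1_P$ for every cell that has a non-interior vertex.

The cells in the third group lie in the rim, so they cost at most $(n/H)\lambda^2/\nu(r_0)^2=o(\gamma n)$. The design thus respects the budget.

Label the non-interior vertices from the third group, as in step (3). For the interior of a block $D$, let $\zeta=\sqrt{2(1+\delta)\log N}$ and apply the first of these rules that holds:

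- If $y_D\le\zeta$, use the label $0$.
- If $y_D\ge\sqrt\beta|D|-\zeta$, use the label $1$.
- Otherwise, *flag* $D$, and label each interior vertex by comparing the second-group measurement of its cell $P$ with $\sqrt{\delta\gamma}|P|/2$.

**Errors from block measurements.** The first two rules mislabel $u$ with probability at most $\mathbb P[\mathcal N(0,1)\le\zeta-\sqrt\beta\,n_u]$. Put $j_1=(1+\delta)\zeta/\sqrt\beta=(1+O(\delta))j_*$, which is at most $J$. By Lemma 9 and (13), the number of vertices with $n_u\le j_1$ is at most

$$(1+o(1))\frac\rho{2d}\,j_1^{1/d}.$$

Likewise, $O(\rho\ell\lambda^2)$ vertices have $j_1<n_u\le J$, and each is mislabeled with probability at most $N^{-\delta^2}$. A vertex with $n_u>J$ is mislabeled with probability at most $e^{-c\lambda^4}$. These last two classes contribute $o(\rho\ell)$.

**Errors from cell measurements.** Call a cell measurement *accurate* if its noise is smaller in absolute value than a quarter of the mean for a fully active cell. As in Appendix B.4, accurate measurements cause $O(r_0\rho)=O(\delta\rho j_*^{1/d})$ errors in total. Inaccurate measurements in the third group cause $o(\rho\ell)$ errors in expectation.

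A block with $\iota(D)\le\eta v$ has $\sqrt\beta\,\iota(D)=o(1)$, so it is flagged with probability at most $e^{-(\zeta-1)^2/2}\le1/N$. Together with (9), this shows that flagged blocks contain at most $\rho\ell\lambda^{O(1)}$ vertices in expectation.

A second-group measurement is independent of the flags. It is inaccurate with probability at most $2e^{-\delta\gamma\nu(r_0)^2/32}\le2N^{-c_\delta}$. Inaccurate measurements in this group therefore also cause $o(\rho\ell)$ errors in expectation.

Since $\ell=O(j_*^{1/d})$, the total error is at most $(1+O(\delta)+o(1))\frac\rho{2d}j_*^{1/d}$. ∎
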